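\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1^{\rm T}}

\begin{document}

\title{Fixed-Time Stabilization of Scalar Linear Parabolic Systems by Static Distributed Feedback from Point Sensors: the Sharp Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies sampled-data in space control of one-dimensional parabolic systems with distributed actuation. The control laws are static: they are continuous functions of the present point measurements and use neither memory nor a clock. We show that a shape function which depends on the measured amplitude can bring every solution exactly to zero, within a time independent of the initial state. For linear systems with known coefficient profiles, the infimum of these times over all stabilizing static laws equals the minimal time of pointwise observability. It is zero for almost every position of a single sensor. The law tolerates an unknown constant factor in the spatial operator and an unknown spatially uniform, time-varying reaction rate, both within known bounds. For generic sensor positions, the state after the settling time can be bounded by an almost linear function of the disturbance and the noise. Global finite-time stabilization is obtained for semilinear systems with a bounded unknown reaction coefficient, a known linearization and sufficiently dense generic sensors. For the wave equation with constant damping, no stabilizing static law has a uniform settling time.
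\end{abstract}

\section{Introduction}

We consider scalar convection-diffusion-reaction equations in which the control is distributed and the state is measured at finitely many points. A heated rod with a few thermocouples is the basic example.

Static control from such measurements is studied in \cite{FB,AT}, where each measurement is held constant on its sampling interval and exponential stability is proved. Furtat and Gushchin \cite{FG} replace this hold by a shape function that may depend on the measured value. They suggest using this freedom to give the closed loop new properties, and they obtain exponential convergence to a neighborhood of zero. This leads to the question treated here: what can an amplitude-dependent shape do that no fixed shape can?

Finite-time stabilization of parabolic equations has been achieved by other means. The laws in \cite{CN,EPEP,Xiang} use the distributed state and gains that grow with time. The output feedback in \cite{SKV} contains an observer with time-varying gains. The laws in \cite{POU,PCR,LRC} need no clock, but they use the distributed state.

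For finite-dimensional systems, nonlinear functions of one output give finite-time convergence in homogeneous observers and differentiators \cite{Levant,PFM,APA}. These designs assign a weight to each of finitely many coordinates. Prescribed-time static output feedback with delays and time-varying gains is developed in \cite{ZF}, also in finite dimensions. To our knowledge, it was not known whether a time-invariant function of finitely many present point values can stabilize a parabolic equation in finite time.

The contribution of the paper is the following.
\begin{enumerate}
\item[(i)] For linear parabolic systems with known coefficient profiles, static laws achieve every settling time $T>T_0$, uniformly over all initial states, and no settling time $T<T_0$. Here $T_0$ is the minimal time that Dolecki \cite{Dol} found for pointwise observation of the heat equation. One sensor at almost any point gives $T_0=0$, however many modes are unstable.
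\item[(ii)] Convergence remains exact under two bounded unknown parameters, which for a uniform rod are the diffusivity and the reaction rate. For generic sensors we also prove an almost linear bound with respect to disturbances and noise.
\item[(iii)] For semilinear systems of the type treated in \cite{FB,FG}, changing the usual hold near zero turns exponential convergence into global finite-time convergence. This requires a known linearization and generic, sufficiently dense sensors.
\item[(iv)] For hyperbolic systems with constant damping, a uniform settling time is impossible.
\end{enumerate}
Unlike those in \cite{FB,FG}, our shape functions extend over the whole interval and may change sign.

Two ideas come from earlier work: raising the decay rate faster than the logarithm of the overshoot \cite{CN,Xiang}, and tying the gain to the amplitude \cite{PFM,PCR}. The new difficulty is that a point value is a poor measure of the state. Whenever it crosses zero, the law runs through its arbitrarily large gains while the state is still far from zero. We control this effect by an estimate of the input-output kernel which is uniform in the number of controlled modes.

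Section \ref{S2} states the problem and Section \ref{S3} constructs the law. Sections \ref{S4}, \ref{S5} and \ref{S6} treat the linear parabolic, semilinear parabolic and hyperbolic systems. Existence of solutions is shown in Section \ref{S7}. Examples and conclusions follow in Sections \ref{S8} and \ref{S9}.

\textit{Notation}. The norm and inner product of $L_2(0,l)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The Euclidean norm is $|\cdot|$, and $|\cdot|_1$, $|\cdot|_\infty$ are the usual norms of vectors and sequences. The vector of ones is $\mathbf 1$. The space $V$ consists of the functions in $H^1(0,l)$ that satisfy the Dirichlet part of the boundary conditions, with the $H^1$ norm $\|\cdot\|_V$. The letter $C$ denotes positive constants that may change from line to line. They never depend on the initial state or on the unknown parameters.

\section{Problem formulation}\label{S2}

\subsection{Models}

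Let
\[
\cA z=(a_1(x)z_x)_x+a_2(x)z_x+q(x)z,\qquad x\in[0,l],
\]
with the Dirichlet conditions $z(0)=z(l)=0$ or the mixed conditions $z_x(0)=\gamma z(0)$, $z(l)=0$. The functions $0<a_1\in C^2$, $a_2\in C^1$, $q\in C^0$ and the number $\gamma\ge0$ are known.

1) The main model is the linear parabolic equation
\begin{equation}\label{lin}
z_t=a\cA z+c(t)z+u(x,t)+f(x,t),\qquad 1\le a\le\bar a,\quad |c(t)|\le\bar c.
\end{equation}
The constant $a$ and the measurable function $c$ are unknown, the bounds $\bar a,\bar c$ are known, and $f\in L_\infty(0,\infty;L_2)$ is a disturbance. The \emph{nominal} system has $a=1$, $c=0$, $f=0$.

2) The semilinear model is
\begin{equation}\label{semi}
z_t=(a_1z_x)_x+a_2z_x+\phi(z,x,t)z+u,\qquad
\underline\phi\le\phi\le\overline\phi,\quad |\phi(z,x,t)-q(x)|\le\ell|z|.
\end{equation}
The continuous function $\phi$ is unknown, and $\underline\phi,\overline\phi,\ell$ are known.

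3) The hyperbolic model, with state $(z,z_t)\in V\times L_2$ and constant $b>0$, is
\begin{equation}\label{hyp}
z_{tt}=\cA z-bz_t+u.
\end{equation}

The operator $\cA$ is self-adjoint in $L_2$ with the weight $\exp\int_0^xa_2/a_1$. Let $\cA\psi_k=-\lambda_k\psi_k$, $k\ge1$, with increasing $\lambda_k$ and with $\psi_k$ orthonormal for this weight. By Sturm--Liouville theory \cite[Ch.~1]{LS}, applied after the Liouville transformation, $\psi_k$ has $k-1$ interior zeros and
\begin{equation}\label{SL}
\inf_k(\lambda_{k+1}-\lambda_k)>0,\qquad 0<\lim_{k\to\infty}\frac{\lambda_k}{k^2}<\infty,\qquad
C^{-1}\le\psi_k^2+k^{-2}(\psi_k')^2\le C.
\end{equation}
For $z=\sum z_k\psi_k$, the quantity $\|z\|_V^2$ is equivalent to $\sum k^2z_k^2$. In particular, $\sum|z_k|\le C\|z\|_V$.

\subsection{Objective}

Sensors are located at $\bar x_0,\dots,\bar x_{N-1}\in(0,l)$, where $N\ge1$, and the measurement is
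\[
Y=\cC z=\mathrm{col}\{z(\bar x_0),\dots,z(\bar x_{N-1})\}.
\]
A \emph{static law} is $u=-F(Y)$, where $F:\mathbb R^N\to L_2(0,l)$ is continuous and $F(0)=0$. Parabolic solutions are mild solutions that are continuous in $V$. Our laws are not Lipschitz, and uniqueness is not claimed. Every statement concerns \emph{all} maximal solutions.

A static law \emph{settles the system in time $T$} if, for $f=0$, the origin is Lyapunov stable in $V$ and every solution, from every initial state in $V$, is global and vanishes for $t\ge T$. Our objective is to find the times $T$ for which such a law exists. Define
\begin{equation}\label{T0}
T_0=\limsup_{k\to\infty}\frac1{\lambda_k}\ln\frac1{|\cC\psi_k|}\in[0,\infty],
\end{equation}
and put $T_0=\infty$ if some $\cC\psi_k=0$. The sensors are called \emph{generic} if $|\cC\psi_k|\ge C^{-1}k^{-r}$ for some $C,r>0$ and all $k$. In that case $T_0=0$.

\begin{remark}\label{Rgen}
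The sensors are generic for almost every $\bar x_0$, whatever the other positions are. Indeed, for small $\delta$, \eqref{SL} gives $|\psi_k'|\ge k/C$ on the set $\{|\psi_k|<\delta\}$. Each component of this set therefore has length at most $C\delta/k$ and contains a zero of $\psi_k$ or an end of $[0,l]$. So the set has measure at most $C\delta$. Apply the Borel--Cantelli lemma with $\delta=k^{-2}$ and discard the countably many zeros.
\end{remark}

\section{Control law design}\label{S3}

Assume $\cC\psi_k\ne0$ for all $k$. Replacing $q$ by $q+\bar c$ and $c$ by $c-a\bar c$ changes neither \eqref{lin} nor $T_0$. In the design and its analysis we therefore assume $c\le0$.

First reduce the measurement to one number. Choose a unit vector $v$ and set
\begin{equation}\label{beta}
y=v^{\rm T}Y,\qquad \beta_k=v^{\rm T}\cC\psi_k,\qquad\text{so that}\quad |\beta_k|\ge C^{-1}k^{-2}|\cC\psi_k|\ \text{ for all }k.
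\end{equation}
For $N=1$ take $v=1$. For $N>1$, the unit vectors that violate the $k$th inequality have measure $O(C^{-1}k^{-2})$, so a suitable $v$ exists when $C$ is large.

The closed-loop poles will be functions of $m=\ln|y|$. A \emph{schedule} consists of
\begin{enumerate}
\item[(i)] a function $\rho:\mathbb R\to[\rho_0,\infty)$ with Lipschitz constant at most $1$, which defines the rate $\theta(m)=\rho(m)^{5/4}$;
\item[(ii)] bounded open intervals $I_k$, possibly empty, such that $\theta\le\lambda_k$ at both ends of $I_k$.
\end{enumerate}
The $k$th mode is left uncontrolled on $I_k$. Define the continuous functions
\[
\mu_k(m)=\begin{cases}\lambda_k,&m\in I_k,\\ \max\{\lambda_k,\theta(m)\},&m\notin I_k,\end{cases}
\qquad
g_k(m)=(\mu_k(m)-\lambda_k)\prod_{i\ne k}\frac{\mu_i(m)-\lambda_k}{\lambda_i-\lambda_k}.
\]
For each $m$, only finitely many $\mu_k(m)$ differ from $\lambda_k$. Partial fractions give
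\begin{equation}\label{R}
R_m(s):=\prod_k\frac{s+\mu_k(m)}{s+\lambda_k}=1+\sum_k\frac{g_k(m)}{s+\lambda_k}.
\end{equation}
Introduce the control law
\begin{equation}\label{law}
u(x,t)=-F(Y)(x)=-\varphi(x,y)\,y,\qquad
\varphi(x,y)=\bar a\sum_k\frac{g_k(\ln|y|)}{\beta_k}\psi_k(x),
\end{equation}
with $u=0$ for $y=0$. Write $G(y)=g(\ln|y|)y$ and $G(0)=0$.

Fix $\varepsilon=1/200$. In \eqref{gb} and in Lemmas \ref{L1} and \ref{L2}, the constants and the required size of $\rho_0$ depend only on the eigenvalues and on $\bar a$, and not on the schedule. By \eqref{SL}, at most $C\sqrt\theta$ indices have $\mu_k\ne\lambda_k$, and each nontrivial factor in a nonzero $g_k$ has modulus at most $C\theta$. Hence, for large $\rho_0$,
\begin{equation}\label{gb}
\bar a|g(m)|_1\le\exp\big(C\rho(m)^{5/8}\ln\rho(m)\big)\le e^{\varepsilon\rho(m)}.
\end{equation}
Since $m+\varepsilon\rho(m)$ increases,
\begin{equation}\label{Gb}
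\bar a|G(y)|_1\le e^{m+\varepsilon\rho(m)}\qquad\text{whenever }|y|\le e^m.
\end{equation}
For generic sensors we have $1/|\beta_k|\le Ck^{r+2}$, and so
\begin{equation}\label{Fb}
\|F(Y)\|\le|y|\exp\big(C\rho(\ln|y|)^{2/3}\big)\le C|y|e^{\varepsilon\rho(\ln|y|)}.
\end{equation}
The law \eqref{law} is continuous where $y\neq0$. For generic sensors, \eqref{Fb} shows that it is also continuous where $y=0$.

Three schedules will be used.

\textit{Schedule 1} (generic sensors). Take $\rho(m)=\rho_0+\alpha|m|$ with $0<\alpha<1$, and all $I_k$ empty.

\textit{Schedule 2} (generic sensors). Take $\rho(m)=\rho_0+\max\{m_*-m,0\}$, and all $I_k$ empty. The law is then linear for $|y|\ge e^{m_*}$.

\textit{Schedule 3} (any sensors with $T_0<\infty$). Choose $T_0<T_2<T_1$ and $1<\kappa<T_1/T_2$. For $j\ge0$ put
\[
\Lambda_j=\kappa^j\rho_0^{5/4},\qquad\rho_j=\Lambda_j^{4/5},\qquad m_j=-T_1\Lambda_j,\qquad
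\rho(m)=\min_{j\ge0}\,(\rho_j+|m-m_j|).
\]
Let $I_k=(m_j,m_0)$ if $\Lambda_j\le\lambda_k<\Lambda_{j+1}$ with $j\ge1$, and let $I_k$ be empty if $\lambda_k<\Lambda_1$. Condition (ii) holds because $\theta(m_j)\le\Lambda_j$.

This law is also continuous. By \eqref{T0} and \eqref{beta}, $1/|\beta_k|\le Ce^{T_2\lambda_k}$. If $m_{j+1}<\ln|y|\le m_j$ with $j\ge1$, only modes with $\lambda_k<\Lambda_{j+1}$ enter \eqref{law}. Thus \eqref{Gb} gives
\[
\|F(Y)\|\le C\exp\big(-(T_1-\kappa T_2)\Lambda_j+\varepsilon\Lambda_j^{4/5}\big)\to0\qquad(j\to\infty).
\]

\section{Main result for the linear parabolic system \eqref{lin}}\label{S4}

Allow the law to receive $Y+\nu(t)$, where $\nu$ is a bounded continuous noise. Substitute \eqref{law} into \eqref{lin}, put $\zeta_k=\beta_kz_k$, and take $at$ as the new time. The closed-loop system becomes
\begin{equation}\label{cl}
\dot\zeta_k=(\tilde c(t)-\lambda_k)\zeta_k-KG_k(y)+d_k(t),\qquad y=\sum_k\zeta_k+v^{\rm T}\nu.
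\end{equation}
Here $K=\bar a/a\in[1,\bar a]$, $\tilde c=c/a\le0$ and $|d|_\infty\le C\|f\|$. Since $a\ge1$, upper bounds on times obtained for \eqref{cl} also hold for \eqref{lin}.

\begin{theorem}\label{Th1}
Consider \eqref{lin} without disturbance or noise, with any finite set of sensors.
\begin{enumerate}
\item[(a)] If $T>T_0$, then the law \eqref{law} with Schedule 3, $T_1<T$ and sufficiently large $\rho_0$ settles the system in time $T$, for all admissible $a$ and $c$.
\item[(b)] If $0<T<T_0$, then no static law settles even the nominal system in time $T$.
\end{enumerate}
In particular, for almost every position of a single sensor, every settling time $T>0$ is achievable.
\end{theorem}

\begin{theorem}\label{Th2}
Let the sensors be generic, $T>0$ and $0<\alpha<1$. For sufficiently large $\rho_0$, the law \eqref{law} with Schedule 1 settles \eqref{lin} in time $T$ and satisfies
\[
\|F(Y)\|\le|y|\exp\big(C(1+|\ln|y||)^{2/3}\big).
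\]
If $\|f(\cdot,t)\|+|\nu(t)|\le\bar d$ for all $t$, then for all admissible $a,c$ and all initial states
\begin{equation}\label{iss}
\|z(\cdot,t)\|_V\le C\max\{\bar d^{\,1-\alpha},\bar d^{\,1+\alpha}\},\qquad t\ge T.
\end{equation}
\end{theorem}

The proofs rest on three lemmas. For the first two, fix any schedule and a level $M\in\mathbb R$, and set
\[
\bar\rho=\rho(M),\qquad J=[M-\bar\rho/2,\,M+\bar\rho/2],\qquad
\omega=\tfrac13(\bar\rho/2)^{5/4},\qquad\tau(M)=\bar\rho/\omega.
\]
On $J$ we have $\bar\rho/2\le\rho\le3\bar\rho/2$ and $3\omega\le\theta<12\omega$. Divide the indices into three sets:
\begin{itemize}
\item the slow uncontrolled modes $\mathcal D=\{k:\lambda_k<3\omega,\ M\in I_k\}$;
\item the tail $\mathcal T=\{k:\lambda_k\ge12\omega\}$;
\item the remaining set $\mathcal K$, which has $n\le C\bar\rho^{5/8}$ elements.
\end{itemize}
If $\lambda_k<3\omega$, then $J$ contains no end of $I_k$, so $J$ lies inside $I_k$ or misses it. Consequently, for $m,p\in J$, we have $\mu_k(m)=\lambda_k$ and $g_k(m)=0$ when $k\notin\mathcal K$, while
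\begin{equation}\label{mu}
3\omega\le\mu_k(m)\le12\omega,\qquad|\mu_k(m)-\mu_k(p)|\le2\bar\rho^{1/4}|m-p|\qquad(k\in\mathcal K).
\end{equation}
For $p\in J$ regard $g(p)$ as a vector indexed by $\mathcal K$, and put
\[
B_p=-\mathrm{diag}(\lambda_k)_{k\in\mathcal K}-Kg(p)\one .
\]

\begin{lemma}[Frozen shape]\label{L1}
For large $\rho_0$, all $m,p\in J$, $K\in[1,\bar a]$ and $t\ge0$,
\begin{align}
|e^{B_pt}\xi|_1&\le e^{\varepsilon\bar\rho-\omega t}|\xi|_\infty,\label{sg}\\
|K\one e^{B_pt}(g(m)-g(p))|&\le\frac\omega8\,e^{|m-p|-\omega t}.\label{ker}
\end{align}
\end{lemma}

The point of \eqref{ker} is that the overshoot $e^{\varepsilon\bar\rho}$ is absent from it.

\begin{IEEEproof}
Write $\mu_k=\mu_k(p)$, $W(s)=\mathrm{diag}\,(s+\lambda_k)^{-1}$ and $Q=1+K\one Wg(p)=KR_p-K+1$. Then
\begin{equation}\label{res}
(s-B_p)^{-1}=W-KWg(p)\one W/Q,\qquad\one(s-B_p)^{-1}=\one W/Q.
\end{equation}
The characteristic polynomial of $B_p$ is $K\prod(s+\mu_k)-(K-1)\prod(s+\lambda_k)$. Take $\rho_0$ so large that $\omega\ge10$ and $\lambda_1\ge2-\omega$. For $\mathrm{Re}\,s\ge-\omega-1$ we have $s+\mu_k\ne0$ and
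\[
|s+\mu_k|^2-|s+\lambda_k|^2=(\mu_k-\lambda_k)(2\,\mathrm{Re}\,s+\mu_k+\lambda_k)\ge0.
\]
Thus $B_p$ has no eigenvalue in this half-plane, and $|Q|\ge|R_p|\ge1$ there. This is the classical return difference argument for gain margins \cite{Kalman}.

By \eqref{SL}, some $\omega'\in[\omega,\omega+1]$ has distance at least $1/C$ from all $\lambda_k$. Represent $e^{B_pt}$ by the Cauchy integral over the boundary of
\[
\{s:\ \mathrm{Re}\,s\le-\omega',\ |s|\le2\|B_p\|+2\omega'\},
\]
where $\|B_p\|$ is the Euclidean operator norm. On the vertical part, \eqref{res} bounds the resolvent by $C(1+n|g(p)|_1)$. On the arc it is bounded by $1$. The contour has length at most $C(\omega+n|g(p)|_1)$. By \eqref{gb}, these factors and the change of norms cost at most $\exp(C\bar\rho^{5/8}\ln\bar\rho)$ in total. This gives \eqref{sg}.

Let $h(t)=K\one e^{B_pt}(g(m)-g(p))$. By \eqref{R} and \eqref{res}, its Laplace transform is
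\[
\hat h=K\frac{R_m-R_p}Q=K\hat h_0(1+\hat h_1),\qquad
\hat h_0=\prod_{k\in\mathcal K}\Big(1+\frac{\mu_k(m)-\mu_k}{s+\mu_k}\Big)-1,\qquad
\hat h_1=(K-1)\frac{1-R_p}Q.
\]
Put $\delta=2n\bar\rho^{1/4}\le C\bar\rho^{7/8}$, so that $\delta\le\omega$ for large $\rho_0$. Expand the product in $\hat h_0$. There are at most $n^i/i!$ terms with $i$ factors, and each is the transform of a convolution of $i$ exponentials. By \eqref{mu} and the inequality $|m-p|^i/i!\le e^{|m-p|}$,
\begin{equation}\label{h0}
|h_0(t)|\le\sum_{i\ge1}\frac{(\delta|m-p|)^i}{i!}\frac{t^{i-1}}{(i-1)!}e^{-3\omega t}
\le\delta e^{|m-p|-2\omega t}.
\end{equation}

The function $\hat h_1$ is strictly proper, and its poles are eigenvalues of $B_p$. On the line $\mathrm{Re}\,s=-\omega$ every factor of $1/R_p$ has modulus at most $1$. Therefore
\[
|\hat h_1|\le\bar a\Big|1-\frac1{R_p}\Big|
\le\bar a\min\Big\{2,\sum_{k\in\mathcal K}\frac{\mu_k-\lambda_k}{|s+\mu_k|}\Big\}
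\le\bar a\min\Big\{2,\frac{13n\omega}{|\mathrm{Im}\,s|}\Big\}.
\]
Plancherel's theorem gives $\int_0^\infty e^{2\omega t}h_1^2\,dt\le Cn\omega$. Since $h=K(h_0+h_0*h_1)$, estimate \eqref{h0} and the Cauchy--Schwarz inequality yield
\[
|h(t)|\le C\delta\sqrt n\,e^{|m-p|-\omega t}.
\]
Finally, $\delta\sqrt n\le C\bar\rho^{19/16}\le C\rho_0^{-1/16}\omega$, which proves \eqref{ker}.
\end{IEEEproof}

\begin{lemma}[One step]\label{L2}
Let $\rho_0$ be large. Suppose that a solution of \eqref{cl} has $|\zeta(t_0)|_1\le e^M$, and that
\begin{equation}\label{small}
\max\Big\{|d|_\infty,\ |\nu|,\ \sum_{k\in\mathcal D}|\zeta_k|\Big\}\le\eta:=e^{M-\bar\rho/3}
\end{equation}
on $[t_0,t']$, where $t'\le t_0+\tau(M)$. Then on this interval
\begin{equation}\label{step}
\max\{|y(t)|,|\zeta(t)|_1\}\le e^{M+\bar\rho/20-\omega(t-t_0)/4}.
\end{equation}
In particular, if $t'=t_0+\tau(M)$, then $|\zeta(t')|_1\le e^{M-\bar\rho/5}$.
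\end{lemma}

\begin{IEEEproof}
Let $t_0=0$ and put
\[
E(t)=e^{M-\omega t/4},\qquad P(t)=M+\bar\rho/40-\omega t/4,\qquad m(t)=\max\{\ln|y(t)|,\,M-\bar\rho/2\}.
\]
For $0\le t\le\tau(M)$ we have $E\ge\eta$ and $P\in J$. Also $|y(0)|\le2e^M<e^{P(0)}$. Consider an initial interval on which $|y|\le e^P$. There $m(t)\in J$ and $m(t)\le P(t)$.

If $|y|<e^{M-\bar\rho/2}$, then \eqref{gb} and \eqref{Gb} bound both $K|G(y)|_1$ and $K|g(m(t))y|_1$ by $\eta$. We may therefore replace $G(y)$ in \eqref{cl} by $g(m(t))y$, at the cost of replacing $d$ by some $\tilde d$ with $|\tilde d|_\infty\le3\eta$. For the tail this gives
\[
\sum_{k\in\mathcal T}|\zeta_k(t)|\le e^{M-12\omega t}+3\eta\sum_{k\in\mathcal T}\lambda_k^{-1}\le2E(t).
\]
Let $\xi=(\zeta_k)_{k\in\mathcal K}$ and $w=y-\one\xi$. Then $|w|\le4E$, and for every fixed $p\in J$
\begin{equation}\label{xi}
\dot\xi=(\tilde c+B_p)\xi-K\big(g(m(t))-g(p)\big)y+\big[\tilde d-Kg(p)w\big].
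\end{equation}
In the variation of constants formula, $\tilde c$ contributes only the scalar factor $\exp\int_s^t\tilde c\le1$. The square bracket has $|\cdot|_\infty$ norm at most $7e^{3\varepsilon\bar\rho/2}E$. By \eqref{sg}, this bracket and $\xi(0)$ together contribute at most $2e^{\bar\rho/80}E(t)$ to $|\xi(t)|_1$.

Suppose that $|y|$ first reaches $e^P$ at a time $t^*\le t'$, and choose $p=P(t^*)$. For $s\le t^*$,
\[
|y(s)|e^{|m(s)-p|}\le e^{\max\{p,\,2m(s)-p\}}\le e^{2P(s)-p}=e^{p+\omega(t^*-s)/2}.
\]
This bound holds however often $y$ crosses zero. By \eqref{ker}, the middle term in \eqref{xi} contributes at most
\[
\frac\omega8\int_0^{t^*}e^{p-\omega(t^*-s)/2}\,ds\le\frac{e^p}4
\]
to $|\one\xi(t^*)|$. Since $E(t^*)=e^{p-\bar\rho/40}$, we obtain
\[
e^p=|y(t^*)|\le e^p\big(1/4+6e^{-\bar\rho/80}\big),
\]
which is false for large $\rho_0$. Hence $|y|<e^P$ on $[0,t']$.

The middle term in \eqref{xi} is now bounded by $2e^{3\varepsilon\bar\rho/2+P}$. Applying \eqref{sg} to it and adding the other contributions, we get
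\[
|\zeta|_1\le e^{\bar\rho/80+P}+2e^{\bar\rho/80}E+3E\le e^{\bar\rho/20}E .
\]
This proves \eqref{step}.
\end{IEEEproof}

A solution of \eqref{cl} continues as long as $y$ is bounded (Section \ref{S7}). Provided \eqref{small} holds, Lemma \ref{L2} can thus be iterated in two ways.
\begin{itemize}
\item \emph{Holding} a level means applying the lemma repeatedly with the same $M$. It keeps $|y|$ and $|\zeta|_1$ at most $e^{M+\rho(M)/20}$ for all later times.
\item \emph{Descending} means applying it at the levels $M_{i+1}=M_i-\rho(M_i)/5$, which tend to $-\infty$.
\end{itemize}
We have $\tau(M_i)=3\cdot2^{5/4}\rho(M_i)^{-1/4}$, and $\rho\le\frac65\rho(M_i)$ on $[M_{i+1},M_i]$. The duration of a descent therefore satisfies
\begin{equation}\label{S}
\sum_i\tau(M_i)\le50\int_{-\infty}^{M_0}\frac{dm}{\theta(m)}\le S:=50\int_{\mathbb R}\frac{dm}{\theta(m)}.
\end{equation}
For Schedule 1, $S=400\alpha^{-1}\rho_0^{-1/4}$. For Schedule 3, $S\le400\sum_j\rho_j^{-1/4}$. In both cases $S\to0$ as $\rho_0\to\infty$.

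\begin{lemma}[Small outputs]\label{L3}
Let a static law make the origin Lyapunov stable for the nominal system \eqref{lin} or for \eqref{hyp}. Consider a sequence of initial states, not necessarily bounded, whose outputs under $u=0$ tend to zero uniformly on $[0,T]$. Then any corresponding closed-loop solutions are eventually defined on $[0,T]$, and their controls tend to zero in $L_2$ uniformly on $[0,T]$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal H$ map an input to the output it produces from the zero state. This map is causal, and it is compact from $L_\infty(0,T;L_2)$ to $C([0,T];\mathbb R^N)$ by Section \ref{S7}. The closed-loop outputs satisfy $Y_i=Y_i^0-\mathcal HF(Y_i)$, where $Y_i^0\to0$ are the uncontrolled outputs.

Suppose that, along a subsequence, $|Y_i|$ first reaches some $\delta>0$ at $t_i\le T$. By compactness of $\mathcal H$, we can pass to a further subsequence on which $t_i\to t^*$ and the functions $Y_i(\min\{t,t_i\})$ converge uniformly to some $Y$. Then $Y(0)=0$, $|Y(t^*)|=\delta$, and $Y=-\mathcal HF(Y)$ on $[0,t^*]$. This is a nonzero closed-loop solution starting from zero, which contradicts stability. Hence the solutions eventually exist on $[0,T]$ and $Y_i\to0$ uniformly. Continuity of $F$ completes the proof.
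\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Th1}]
(a) Take $\rho_0$ so large that $T_1+2S\le T$.

\emph{Step 1: the set $\mathcal D$.} Suppose that $\mathcal D$ is nonempty at a level $M$. Then $m_j<M\le m_{j-1}$ for some $j\ge1$, and every $k\in\mathcal D$ satisfies $\Lambda_j\le\lambda_k<3\omega$. Together with $\bar\rho\le\rho_j+M-m_j$, this gives
\begin{equation}\label{D}
\mathcal D\subset\{k:\lambda_k\ge\Lambda_j\},\qquad\rho_j<\bar\rho/2,\qquad m_j<M-\bar\rho/2.
\end{equation}
It follows that $\mathcal D$ is empty at every level $m_i$, where $\bar\rho\le\rho_i$. It is also empty for all $M\ge m_0-\rho_0$, since $\rho\le2\rho_0$ on $[m_0-\rho_0,m_0]$.

\emph{Step 2: large amplitudes.} Descend from any level above $\ln|\zeta(0)|_1$ until $|\zeta|_1\le e^{m_0-\rho_0}$, and then hold the level $m_0-\rho_0$. We find $t_1\le S$ such that
\[
\max\{|y(t)|,|\zeta(t)|_1\}<e^{m_0}<1,\qquad t\ge t_1.
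\]

\emph{Step 3: decay of the uncontrolled modes.} Let $j\ge1$, $\lambda_k\ge\Lambda_j$ and $t\ge t_1$. Then $G_k(y)=0$ unless $|y|\le e^{m_j}$, so \eqref{Gb} gives $K|G_k(y)|\le e^{m_j+\varepsilon\rho_j}$. Hence, for all $t\ge t_2:=t_1+T_1$ and all $j\ge1$,
\[
\sum_{\lambda_k\ge\Lambda_j}|\zeta_k(t)|\le e^{-T_1\Lambda_j}+e^{m_j+\varepsilon\rho_j}\sum_{\lambda_k\ge\Lambda_j}\lambda_k^{-1}\le2e^{m_j+\varepsilon\rho_j}.
\]
By \eqref{D}, $\sum_{\mathcal D}|\zeta_k|\le2e^{M-\bar\rho/2+\varepsilon\bar\rho}\le\eta$. Thus \eqref{small} holds at \emph{every} level $M$ for $t\ge t_2$.

\emph{Step 4: extinction.} Descend from $M_0=m_0$, starting at $t_2$. Every level $M_i$ is reached by time $t_2+S\le T$ and can then be held. So $|\zeta(t)|_1\le e^{M_i+\rho(M_i)/20}$ for all $i$ and all $t\ge T$. The right side tends to zero. Since all $\beta_k\ne0$, we have $z=0$ for $t\ge T$.

\emph{Step 5: stability.} Given $j$, a sufficiently small $\|z(\cdot,0)\|_V$ gives $|\zeta(0)|_1\le e^{m_j}$. The level $m_j$ can be held from time zero, so $|y|\le e^{m_j+\rho_j/20}$ for all $t$. Thus $\sup_t\|u\|\to0$ as $\|z(\cdot,0)\|_V\to0$. By estimate \eqref{duh} of Section \ref{S7}, the state is small on $[0,T]$, and it is zero afterwards.

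(b) Suppose that a static law settles the nominal system in time $T<T_0$. If $\cC\psi_k=0$ for some $k$, then $e^{-\lambda_kt}\psi_k$ is a closed-loop solution that never vanishes, a contradiction. Otherwise $e^{\lambda_kT}|\cC\psi_k|\to0$ along a subsequence. The uncontrolled solutions $e^{\lambda_k(T-t)}\psi_k$ then have outputs that tend to zero uniformly on $[0,T]$. By Lemma \ref{L3} and \eqref{duh}, the closed-loop solutions with the same initial states satisfy $\|z(\cdot,T)-\psi_k\|\to0$. This contradicts $z(\cdot,T)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Th2}]
The bound on $F$ follows from \eqref{Fb}. Take $\rho_0$ so large that $S\le T/2$. The set $\mathcal D$ is always empty. Let $\bar d>0$, and choose $C_1$ so that $|d|_\infty$ and $|\nu|$ are at most $C_1\bar d$. The function $m-\rho(m)/3$ is an increasing bijection of $\mathbb R$. Define $M$ by $M-\rho(M)/3=\ln(C_1\bar d)$, and let $\bar\rho=\rho(M)$. Condition \eqref{small} then holds at all levels not below $M$.

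Descend to $M$ and hold it. By \eqref{step} and \eqref{Fb}, for $t\ge T/2$,
\[
|z_k|\le Ck^{r+2}e^{M+\bar\rho/20},\qquad\|u\|+\|f\|\le Ce^{M+\bar\rho/10}.
\]
For $t\ge T$ apply \eqref{duh} on $[t-T/2,t]$. In the uncontrolled part, the factors $e^{-a\lambda_kT/2}$ absorb the powers of $k$. Therefore
\[
\|z(\cdot,t)\|_V\le Ce^{M+\bar\rho/10}\le C\bar d\,e^{13\bar\rho/30}.
\]
From $\bar\rho=\rho_0+\alpha|M|$ and $|M|\le|\ln(C_1\bar d)|+\bar\rho/3$ we get $\bar\rho\le\frac32(\rho_0+\alpha|\ln(C_1\bar d)|)$. This proves \eqref{iss}.

Without disturbance and noise, let $\bar d\to0$ to obtain $z=0$ for $t\ge T$. Stability follows as in Step 5 above, since every level can be held.
\end{IEEEproof}

\begin{remark}
Dependence of the shape on the amplitude is essential. Suppose $\|F(Y)\|\le C|Y|$, as for a fixed shape or for the bell-shaped functions in \cite{FG}. Then the nominal closed loop satisfies $\|z_t-\cA z\|\le C\|z\|_V$. By backward uniqueness \cite{Ghid}, a solution of this inequality that vanishes at some time was zero at all earlier times.
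\end{remark}

\begin{remark}
Theorem \ref{Th1} also gives an observer. For $z_t=\cA z+u$ with a known input $u$, let
\[
\hat z_t=\cA\hat z+u+F(Y-\cC\hat z).
\]
The error $z-\hat z$ obeys the nominal closed loop. Hence $\hat z=z$ after the chosen time $T>T_0$, whatever the initial error. This is a parabolic counterpart of the time-invariant observers in \cite{PFM,APA}.
\end{remark}

\section{Main result for the semilinear parabolic system \eqref{semi}}\label{S5}

Now use the sampling of \cite{FG}: $0=x_0<\dots<x_N=l$, $x_{j+1}-x_j\le\Delta$ and $\bar x_j\in(x_j,x_{j+1})$. The usual hold is $(L_0Y)(x)=K_0z(\bar x_j)$ for $x\in[x_j,x_{j+1})$. Assume that $K_0>0$ and
\begin{equation}\label{wirt}
\big(\max|a_2|+2K_0\Delta/\pi\big)^2<4(K_0-\overline\phi)\min a_1 .
\end{equation}
This is a Wirtinger-type condition of the kind used in \cite{FB,FG}. It holds if $K_0$ is large and $\Delta$ is then taken small.

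\begin{theorem}\label{Th3}
Let the sensors be generic and let \eqref{wirt} hold. There is a static law, equal to $u=-L_0Y$ for $|Y|\ge1$, with the following property. For every $\phi$ allowed in \eqref{semi}, the origin is Lyapunov stable in $V$, and every solution is global and vanishes for
\[
t\ge C\big(1+\ln(1+\|z(\cdot,0)\|_V)\big).
\]
\end{theorem}

\begin{IEEEproof}
Let $F_*$ be the law \eqref{law} with $\bar a=1$, $\bar c=0$ and Schedule 2. Fix $\rho_0$ so large that Lemma \ref{L2} applies and $\tau\le1$. The number $m_*$ is chosen last, and the constants in the estimates for $z$ and $u$ below do not depend on it. For $|y|\ge e^{m_*}$ we have $F_*(Y)=L_1Y$, where the linear map $L_1$ is independent of $m_*$. By \eqref{Fb}, $\|F_*(Y)-L_1Y\|\le Ce^{m_*}$ for all $Y$.

\emph{Step 1: a path of stabilizing linear laws.} Put $A_i=\cA-L_i\cC$ for $i=0,1$. Wirtinger's inequality gives $\|K_0z-L_0\cC z\|\le(2K_0\Delta/\pi)\|z_x\|$. Integration by parts and \eqref{wirt} then yield
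\begin{equation}\label{diss}
(A_0z,z)\le\big(A_0z+(\overline\phi-q)z,z\big)\le-C^{-1}\|z\|_V^2.
\end{equation}
Since $L_1\cC$ is bounded from $V$ to $L_2$, the operator $A_1$ generates an analytic semigroup \cite[Sec.~1.4]{Henry}. It is block triangular, with eigenvalues $-\max\{\lambda_k,\rho_0^{5/4}\}$, so the semigroup is exponentially stable. Also $(A_1z,z)\le-C_2^{-1}\|z\|_V^2+C_2\|z\|^2$ for some $C_2$. Hence
\[
\Pi=I+2C_2\int_0^\infty e^{A_1^*t}e^{A_1t}\,dt\qquad\text{satisfies}\qquad(\Pi A_1z,z)\le-C_2^{-1}\|z\|_V^2.
\]
Following the interpolation used in gain scheduling \cite{SR}, set for $0\le\sigma\le1$
\[
\Pi_\sigma=(1-\sigma)I+\sigma\Pi,\qquad L_\sigma=\Pi_\sigma^{-1}\big((1-\sigma)L_0+\sigma\Pi L_1\big),\qquad A_\sigma=\cA-L_\sigma\cC.
\]
Then $L_\sigma$ is Lipschitz in $\sigma$, and $\Pi_\sigma A_\sigma=(1-\sigma)A_0+\sigma\Pi A_1$. So $(\Pi_\sigma z,z)$ is a strict Lyapunov functional, uniformly in $\sigma$. It follows that there are $C_0\ge1$ and $\delta_0>0$ such that, for each fixed $\sigma$, solutions of $z_t=A_\sigma z+f$ satisfy
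\begin{equation}\label{unif}
\|z(t)\|_V\le C_0e^{-\delta_0(t-t_0)}\|z(t_0)\|_V+C_0\sup_{[t_0,t]}\|f\|.
\end{equation}
Indeed, the functional gives this estimate in $L_2$. One passes to $V$ on intervals of unit length, using $\|e^{\cA t}\|_{L_2\to V}\le Ct^{-1/2}$ and the singular Gronwall inequality \cite[Sec.~7.1]{Henry}. By \eqref{diss}, the same argument gives \eqref{unif} for the semilinear system \eqref{semi} with $u=-L_0Y+f$.

\emph{Step 2: reaching small amplitudes.} Let $H\ge1$. Let $\sigma(m)$ equal $0$ for $m\ge-H$, equal $1$ for $m\le-2H$, and be affine in between. Define $F(0)=0$ and
\[
F(Y)=L_\sigma Y+\sigma\big(F_*(Y)-L_1Y\big),\qquad\sigma=\sigma(\ln|Y|).
\]
This law is continuous. It equals $L_0Y$ for $|Y|\ge e^{-H}$ and $F_*(Y)$ for $|Y|\le e^{-2H}$.

Suppose $\|z(t_0)\|_V\le e^M$ with $M\ge m_*+H$. As long as $\|z\|_V\le2C_0e^M$,
\[
\|F(Y)-L_{\sigma(M)}Y\|\le CH^{-1}|Y|\,\big|\ln|Y|-M\big|+Ce^{m_*}\le C(H^{-1}+e^{-H})e^M.
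\]
If $M\ge-H$, then $\sigma(M)=0$ and we use \eqref{unif} for the semilinear system. If $M<-H$, we use it for $A_{\sigma(M)}$ and include in $f$ the term $(\phi-q)z$, whose norm is at most $Ce^{2M}\le Ce^{-H}e^M$.

Fix $H$ so large that $\|f\|\le e^M/(4C_0)$ in both cases. Then \eqref{unif} shows that $\|z\|_V<2C_0e^M$ for all $t\ge t_0$, and that $\|z\|_V\le e^M/2$ after the time $\delta_0^{-1}\ln(4C_0)$. By iteration, $\|z\|_V$ reaches $e^{m_*+H}$ within a time of the form stated in the theorem. It then stays below $2C_0e^{m_*+H}$. If $m_*$ is sufficiently negative, $F=F_*$ from that time on.

\emph{Step 3: extinction.} The closed loop is now \eqref{cl} with $K=1$, $\tilde c=0$, $\nu=0$ and $f=(\phi-q)z$, where $\|f\|\le C\|z\|_V^2$. At the time reached in Step 2, the condition
\begin{equation}\label{ind}
|\zeta|_1\le e^M,\qquad\|z\|_V\le e^{0.7M}
\end{equation}
holds with $M=M_0:=m_*+H+C$. Take $m_*$ so negative that $\rho(M)\le|M|$ for all $M\le M_0$, and that the constants below are absorbed as indicated.

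Suppose that \eqref{ind} holds at a time $t_0$ with $M\le M_0$, and let $\tau=\tau(M)$. As long as $\|z\|_V\le e^{0.68M}$, we have $|d|_\infty\le Ce^{1.36M}\le e^{4M/3}\le\eta$. Lemma \ref{L2} and \eqref{Fb} then give $\|u+f\|\le Ce^{0.9M}$. By \eqref{duh}, $\|z\|_V\le Ce^{0.7M}<e^{0.68M}$. These bounds therefore hold on the whole of $[t_0,t_0+\tau]$.

Moreover, $|z_k(t_0)|\le Ck^{r+2}e^M$. So the uncontrolled part of $z(t_0+\tau)$ has $V$ norm at most $C\tau^{-C}e^M\le Ce^{0.9M}$. Consequently,
\[
\|z(t_0+\tau)\|_V\le Ce^{0.9M}\le e^{0.84M}\le e^{0.7(M-\bar\rho/5)}.
\]
Together with Lemma \ref{L2}, this is \eqref{ind} at the level $M-\bar\rho/5$.

We can thus descend from $M_0$, and hold each level $M$ with $\|z\|_V\le e^{0.68M}$. The first integral in \eqref{S} is finite for Schedule 2. Hence $z$ vanishes after a further time that does not depend on the solution. Finally, small initial states satisfy \eqref{ind} with arbitrarily negative $M$, and holding that level proves stability.
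\end{IEEEproof}

\section{Main result for the hyperbolic system \eqref{hyp}}\label{S6}

Let $\mathcal E=\sum_k\big((1+|\lambda_k|)z_k^2+\dot z_k^2\big)$. This energy is equivalent to the squared norm of $V\times L_2$.

\begin{theorem}\label{Th4}
Let a static law with any finite set of sensors make the origin of \eqref{hyp} Lyapunov stable. For all $T,\delta>0$, the solutions with $z(\cdot,0)=0$ and $z_t(\cdot,0)=\delta\psi_k$ satisfy
\[
\mathcal E(T)/\mathcal E(0)\to e^{-bT}\qquad(k\to\infty).
\]
In particular, there is no uniform settling time on any neighborhood of the origin.
\end{theorem}

\begin{IEEEproof}
For large $k$ put $\omega_k=(\lambda_k-b^2/4)^{1/2}$. The uncontrolled solution is $\delta\omega_k^{-1}e^{-bt/2}\sin(\omega_kt)\psi_k$. Its output tends to zero uniformly, and its energy at time $T$ tends to $\delta^2e^{-bT}$. By Lemma \ref{L3}, the closed-loop control tends to zero uniformly on $[0,T]$. Its contribution to the state at time $T$ therefore tends to zero in $V\times L_2$.
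\end{IEEEproof}

\section{Existence of solutions of the closed-loop systems}\label{S7}

For $0<t\le T$, the eigenfunction expansion gives $\|e^{a\cA t}\|_{V\to V}\le C$ and $\|e^{a\cA t}\|_{L_2\to V}\le Ct^{-1/2}$. Let $z$ solve \eqref{lin}, and let $z^0$ be the solution with $u=f=0$ and the same state at $t_0$. For $t_0\le t\le t_0+T$, Duhamel's formula yields
\begin{equation}\label{duh}
\|z^0(t)\|_V\le C\|z(t_0)\|_V,\qquad
\|z(t)-z^0(t)\|_V\le C\sqrt{t-t_0}\,\sup_{[t_0,t]}\|u+f\|.
\end{equation}
The same expansion bounds $z$ in $H^1(t_0,t_0+T;L_2)\cap L_2(t_0,t_0+T;H^2)$. This justifies the Lyapunov calculations in Section \ref{S5}.

Responses from the zero state to a bounded set of inputs in $L_\infty(0,T;L_2)$ are thus bounded in $C([0,T];V)\cap H^1(0,T;L_2)$. For \eqref{hyp} this follows from the energy estimate. By the inequality $\max|z|^2\le C\|z\|\|z\|_V$ and the Arzel\`a--Ascoli theorem, the input-to-state map is compact into $C([0,l]\times[0,T])$. Its norm tends to zero with $T$.

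The terms $F(\cC z+\nu)$ and $(\phi-q)z$ define continuous maps from $C([0,l]\times[0,T])$ to $L_\infty(0,T;L_2)$, bounded on bounded sets. Schauder's theorem therefore gives a local solution from every initial state. By \eqref{duh}, or by the energy estimate, a solution continues as long as these terms are bounded. For the linear models it is enough that the argument of the law is bounded.

\section{Examples}\label{S8}

\subsection{A uniform rod with one sensor}

Consider $z_t=az_{xx}+c(t)z+u$ on $[0,1]$ with Dirichlet conditions, where $a\in[1,\bar a]$ and $|c(t)|\le\bar c$ are unknown. After the shift of Section \ref{S3}, $\lambda_k=\pi^2k^2-\bar c$. Place one sensor at $\bar x=\sqrt2-1$. It is generic, since $|\sin k\pi\bar x|\ge1/(Ck)$.

Let $y=z(\bar x,t)$ and $\theta=(\rho_0+\alpha|\ln|y||)^{5/4}$, and let $n$ be the number of indices with $\lambda_k<\theta$. The law of Theorem \ref{Th2} is
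\[
u(x,t)=-\bar a\,y\sum_{k=1}^n\frac{(-1)^{k-1}\,2k^2(\theta-\lambda_k)^n}{\pi^{2n-2}(n-k)!\,(n+k)!}\,\frac{\sin k\pi x}{\sin k\pi\bar x}.
\]
Given $T>0$ and a large enough $\rho_0$, it brings every initial temperature in $V$ exactly to zero by time $T$.

\subsection{Dependence on the sensor positions}

For the same rod, let $\bar x$ be irrational, and let $q_i$ be the denominators of its continued fraction convergents. The number $|\sin q_i\pi\bar x|$ is comparable to $1/q_{i+1}$, and no $1\le k<q_{i+1}$ gives a smaller value of $|\sin k\pi\bar x|$. Therefore
\[
T_0=\limsup_{i\to\infty}\frac{\ln q_{i+1}}{\pi^2q_i^2}.
\]
Every value in $[0,\infty]$ occurs for a suitable $\bar x$.

At the usual midpoints $\bar x_j=(j+1/2)/N$, the function $\sin2N\pi x$ vanishes. Thus $T_0=\infty$ for every $N$. By Remark \ref{Rgen}, moving one sensor by almost any amount gives $T_0=0$.

\section{Conclusions}\label{S9}

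An amplitude-dependent shape function lets static sampled-data in space control stabilize a linear parabolic system with known coefficient profiles in fixed time, if and only if $T_0<\infty$. The infimum of the settling times is $T_0$, and it is zero for one sensor at almost any point. With a known linearization and generic sensors satisfying \eqref{wirt}, the construction also gives global finite-time convergence for uncertain semilinear systems. For the wave equation with constant damping, a uniform settling time is impossible.

The results determine what static laws can achieve. The proofs require a very large $\rho_0$, and hence large gains and overshoot, so practical tuning is not addressed. The endpoint $T=T_0$ is left open when $0<T_0<\infty$.

\begin{thebibliography}{99}
\bibitem{FB} E. Fridman and A. Blighovsky, ``Robust sampled-data control of a class of semilinear parabolic systems,'' \emph{Automatica}, vol.~48, pp.~826--836, 2012.
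\bibitem{AT} A. Azouani and E. S. Titi, ``Feedback control of nonlinear dissipative systems by finite determining parameters -- a reaction-diffusion paradigm,'' \emph{Evol. Equ. Control Theory}, vol.~3, pp.~579--594, 2014.
\bibitem{FG} I. Furtat and P. Gushchin, ``Sampled-data in space control of scalar semilinear parabolic and hyperbolic systems,'' arXiv:2009.13874, 2020.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol.~225, pp.~993--1023, 2017.
\bibitem{EPEP} N. Espitia, A. Polyakov, D. Efimov, and W. Perruquetti, ``Boundary time-varying feedbacks for fixed-time stabilization of constant-parameter reaction-diffusion systems,'' \emph{Automatica}, vol.~103, pp.~398--407, 2019.
\bibitem{Xiang} S. Xiang, ``Quantitative rapid and finite time stabilization of the heat equation,'' arXiv:2010.04696, 2020.
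\bibitem{SKV} D. Steeves, M. Krstic, and R. Vazquez, ``Prescribed-time $H^1$-stabilization of reaction-diffusion equations by means of output feedback,'' in \emph{Proc. European Control Conf.}, 2019.
\bibitem{POU} A. Pisano, Y. Orlov, and E. Usai, ``Tracking control of the uncertain heat and wave equation via power-fractional and sliding-mode techniques,'' \emph{SIAM J. Control Optim.}, vol.~49, pp.~363--382, 2011.
\bibitem{PCR} A. Polyakov, J.-M. Coron, and L. Rosier, ``On boundary finite-time feedback control for heat equation,'' in \emph{Proc. 20th IFAC World Congress}, 2017.
\bibitem{LRC} M. Labbadi, C. Roman, and Y. Chitour, ``On robust fixed-time stabilization of the Cauchy problem in Hilbert spaces,'' arXiv:2601.08335, 2026.
\bibitem{Levant} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol.~76, pp.~924--941, 2003.
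\bibitem{PFM} W. Perruquetti, T. Floquet, and E. Moulay, ``Finite-time observers: application to secure communication,'' \emph{IEEE Trans. Autom. Control}, vol.~53, pp.~356--360, 2008.
\bibitem{APA} V. Andrieu, L. Praly, and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~47, pp.~1814--1850, 2008.
\bibitem{ZF} K.-K. Zhang and E. Fridman, ``Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems,'' arXiv:2610.38417, 2026.
\bibitem{Dol} S. Dolecki, ``Observability for the one-dimensional heat equation,'' \emph{Studia Math.}, vol.~48, pp.~291--305, 1973.
\bibitem{LS} B. M. Levitan and I. S. Sargsjan, \emph{Sturm--Liouville and Dirac Operators}. Kluwer, 1991.
\bibitem{Kalman} R. E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol.~86, pp.~51--60, 1964.
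\bibitem{Ghid} J.-M. Ghidaglia, ``Some backward uniqueness results,'' \emph{Nonlinear Anal.}, vol.~10, pp.~777--790, 1986.
\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.
\bibitem{SR} D. J. Stilwell and W. J. Rugh, ``Interpolation of observer state feedback controllers for gain scheduling,'' \emph{IEEE Trans. Autom. Control}, vol.~44, pp.~1225--1229, 1999.
\end{thebibliography}

\end{document}
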